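\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\title{A Short Proof of the Minimax Lower Bound for\\ Adversarially Robust Estimates in Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best adversarially robust linear predictor depends on the covariance of the input, so it must be estimated even when the labels are noiseless. Xing, Zhang and Cheng showed that, with $n$ samples in dimension $p$, noise variance $\sigma^2$ and coefficient norm at most $R$, the minimax squared error is $\Omega(p(\sigma^2\vee R^2)/n)$. We give a short elementary proof. When the input is a shear of an isotropic Gaussian, the triangle inequality gives the robust predictor in closed form, and the bound follows from testing the signs of a Gaussian mean. The resulting bound has explicit constants, holds for all $n$ and $p$, and allows unlabeled data. The same construction applies to sparse models. There we show that the previously stated bound fails for small sparsity levels, and we prove a corrected one.
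\end{abstract}

\section{Introduction}

A predictor that is accurate on clean inputs can be unreliable once an adversary perturbs them. Linear regression is a basic setting in which to measure the statistical cost of guarding against such attacks. For Gaussian inputs and $\ell_2$ attacks, Xing, Zhang and Cheng \cite{xzc} showed that the minimizer $\theta^*$ of the adversarial risk is a ridge shrinkage of the true coefficient $\theta_0$. Their main theorem \cite[Theorem 1]{xzc} states that every estimator of $\theta^*$ has worst-case squared error
\begin{equation}\label{eqn:goal}
\Omega\left(\frac{p\sigma^2}{n}\vee\frac{pR^2}{n}\right).
\end{equation}
The second term is specific to robust estimation, and comes from the unknown covariance $\Sigma$.

The difficulty is that the ridge penalty is defined only implicitly, by a nonlinear equation involving $\Sigma$. The proof in \cite{xzc} first analyzes that equation. It then places an inverse Wishart prior on $\Sigma$, controls the fluctuation of the penalty, studies the posterior variance of a resolvent, and uses matrix concentration to restrict the prior to the parameter space. All of these steps can be avoided by choosing covariances for which $\theta^*$ is explicit.

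This paper makes the following contributions:
\begin{itemize}
\item In Section \ref{sec:risk}, we give a $(p-1)$-dimensional family of covariances on which both $\theta^*$ and the Kullback--Leibler divergence have one-line formulas.
\item In Section \ref{sec:lower}, we deduce (\ref{eqn:goal}) and its extension to unlabeled data, in a non-asymptotic form. The whole proof consists of Appendices \ref{app:risk} and \ref{app:dense}. It uses no result of \cite{xzc}, and its only statistical inequality is Pinsker's.
\item Section \ref{sec:lower} also treats the sparse bound \cite[Theorem 2]{xzc}, which is false in the generality stated there. We give a counterexample, and a corrected bound that recovers the stated rate when the sparsity level is large enough. The main theorem does not depend on this part.
\end{itemize}

We know of no proof of (\ref{eqn:goal}) other than that of \cite{xzc}. The later work \cite{xsc} also uses a Bayesian argument for related problems. Three earlier ideas are close to ours. Scetbon and Dohmatob \cite{sd} compared the adversarial risk with the square of a sum of two norms, up to a constant factor. We use their inequality, on a family where it is an equality at the optimum. In robust classification, Dan, Wei and Ravikumar \cite{dwr} built hard instances from optimality conditions in order to reduce to a standard problem. Finally, Assouad's method \cite{assouad,tsybakov} was applied to covariance matrices by Cai, Zhang and Zhou \cite{czz}, and a two-point perturbation of one row and column appears in the sparse argument of \cite{xzc}. Our new ingredient is the exact solution in Proposition \ref{prop:shear}.

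{\bf Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\vv v\|_\Sigma^2=\vv v^\top\Sigma\vv v$, and $\|\vv v\|_0$ for the number of nonzero entries of $\vv v$. The standard basis of $\mathbb R^p$ is $\vv e_1,\dots,\vv e_p$. The symbols $\vee$ and $\wedge$ denote maximum and minimum, and $\KL$ is the Kullback--Leibler divergence. Results of \cite{xzc} are numbered as in its arXiv version.

\section{Adversarial Risk under Sheared Covariance}\label{sec:risk}

The model is
\[
y=\x^\top\theta_0+\epsilon,\qquad \x\sim N(\vv 0,\Sigma),\qquad \epsilon\sim N(0,\sigma^2),
\]
with $\epsilon$ independent of $\x$ and $\sigma\ge0$. We observe $n\ge1$ copies of $(\x,y)$ and $n_1\ge0$ further copies of $\x$, all independent. Put $N=n+n_1$.

Let $c_0=\sqrt{2/\pi}$, $A=\|\theta-\theta_0\|_\Sigma$ and $B=\|\theta\|$. The adversarial risk at attack level $\delta>0$ is
\begin{align}
R_0(\theta,\delta)&:=\E\max_{\|\x^*-\x\|\le\delta}\big((\x^*)^\top\theta-\x^\top\theta_0\big)^2
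=\E\big(|\x^\top(\theta-\theta_0)|+\delta\|\theta\|\big)^2\nonumber\\
&=A^2+2c_0\delta AB+\delta^2B^2=c_0(A+\delta B)^2+(1-c_0)(A^2+\delta^2B^2).\label{eqn:risk}
\end{align}
The last expression is strongly convex in $\theta$, so there is a unique minimizer $\theta^*$.

The eigenvalues of $\Sigma$ are restricted to an interval $[c_1,c_2]$ with $0<c_1<c_2<\infty$. (The condition $c_1<c_2$ is necessary for (\ref{eqn:goal}), since otherwise $\Sigma$ is known.) Unless stated otherwise, $\delta$ is any fixed number with $c_1<\delta^2<c_2$, and
\[
\eta:=\left(1-\frac{\sqrt{c_1}}{\delta}\right)\wedge\left(\frac{\sqrt{c_2}}{\delta}-1\right)\in(0,1).
\]

\begin{proposition}\label{prop:shear}
Let $\theta_0=r\vv e$ with $r\ge0$ and $\|\vv e\|=1$. For $\vv g\perp\vv e$, let $P_{\vv g}$ be the law of the data when the covariance is
\[
\Sigma_{\vv g}:=\delta^2(\vv I_p+\vv g\vv e^\top)(\vv I_p+\vv g\vv e^\top)^\top .
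\]
(1) The robust coefficient is
\[
\theta^*=r\,\frac{2\vv e+\vv g}{4+\|\vv g\|^2}.
\]
In particular, $\theta^*=\theta_0/2$ when $\Sigma=\delta^2\vv I_p$.

\noindent(2) If $\|\vv g\|\le\eta$, the eigenvalues of $\Sigma_{\vv g}$ lie in $[c_1,c_2]$.

\noindent(3) For $\vv g,\vv g'\perp\vv e$, we have $\KL(P_{\vv g}\|P_{\vv g'})=N\|\vv g-\vv g'\|^2/2$.
\end{proposition}

The proof is in Appendix \ref{app:risk}. On the vertices of a centered hypercube $\|\vv g\|$ is constant, so $\theta^*$ is exactly affine in $\vv g$. This is why no expansion or remainder estimate is needed.

\section{Minimax Lower Bound}\label{sec:lower}

We begin with the main theorem. Infima are over all estimators, which may know $\delta$, $\sigma$ and $R$.

\begin{theorem}\label{thm:dense}
For all $n,p\ge1$, $n_1\ge0$, $\sigma\ge0$ and $R>0$,
\[
\inf_{\widehat\theta}\sup_{\theta_0,\Sigma}\E\|\widehat\theta-\theta^*\|^2
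\ \ge\ \frac1{400}\left[\left(\frac{p\sigma^2}{\delta^2n}\wedge R^2\right)\vee\ \eta^2R^2\left(\frac pN\wedge1\right)\right],
\]
where the supremum is over $R/2\le\|\theta_0\|\le R$ and all $\Sigma$ with eigenvalues in $[c_1,c_2]$.
\end{theorem}

The hypotheses of \cite[Theorem 1]{xzc} imply $p\sigma^2/(R^2n)\to0$ and $p/n\to0$. The right side is then of order $(p\sigma^2/n)\vee(pR^2/N)$. Taking $n_1=0$ gives (\ref{eqn:goal}), and general $n_1$ gives the dense part of \cite[Theorem 6]{xzc}. The condition $(p\log^2n)/n\to0$ assumed there is not needed.

\begin{remark}
Since $\|\theta_0\|\ge R/2$ in Theorem \ref{thm:dense}, the hard instances respect the standing assumption of \cite{xzc} that the signal-to-noise ratio is bounded below. Under that assumption $\sigma=O(R)$, so the second term alone gives (\ref{eqn:goal}). The proof of that term is valid for any fixed noise distribution.
\end{remark}

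For sparse models, fix $\alpha,M>0$. Let $\mathcal F_\alpha$ be the class of bandable covariance matrices \cite{czz}, namely those with eigenvalues in $[c_1,c_2]$ and
\[
\max_j\sum_{i:|i-j|>\ell}|\Sigma_{ij}|\le M\ell^{-\alpha}\qquad\text{for all integers }\ell\ge1.
\]
As in the proof of \cite[Theorem 2]{xzc}, the parameter space is
\[
\Theta_s:=\{(\theta_0,\Sigma):\|\theta_0\|\le R,\ \|\theta_0\|_0\le s,\ \Sigma\in\mathcal F_\alpha\}.
\]

\begin{theorem}\label{thm:sparse}
Let $1\le s<p$ and $K=p\wedge(sN)^{1/(2\alpha+2)}\wedge N^{1/(2\alpha+1)}$. There is $c>0$, depending only on $(c_1,c_2,\delta,\alpha,M)$, such that
\[
\inf_{\widehat\theta}\sup_{\Theta_s}\E\|\widehat\theta-\theta^*\|^2
\ \ge\ c\left[\left(s\sigma^2\frac{1+\log(p/s)}{n}\wedge R^2\right)\vee\frac{R^2K}{N}\right].
\]
\end{theorem}

The cap at $R^2$ is unavoidable, because $R_0(\theta^*,\delta)\le R_0(\theta_0,\delta)$ forces $\|\theta^*\|\le R$. When $s=\Omega(N^{1/(2\alpha+1)})$, the second term is of order $R^2N^{-2\alpha/(2\alpha+1)}$. This is the rate stated in \cite[Theorems 2 and 6]{xzc}, where it is claimed for every $0<s<p$. The next result shows that a restriction on $s$ is necessary.

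\begin{proposition}\label{prop:counter}
Take $c_1=0.9$, $c_2=1.1$, $M=0.2$, $\sigma=0$ and $n_1=0$. Let $1\le s<p\le n$ and $s\le n^{1/(2\alpha+1)}$. For every $\delta>0$ there is an estimator with
\[
\sup_{\Theta_s}\E\|\widehat\theta-\theta^*\|^2\le CR^2\,\frac{(sn)^{1/(2\alpha+2)}\log n}{n},
\]
where $C$ depends only on $\alpha$.
\end{proposition}

The proofs of these three results are in Appendix \ref{app:lower}.

\begin{remark}
For $p=n$, Proposition \ref{prop:counter} matches Theorem \ref{thm:sparse} up to a factor $\log n$. For fixed $s$ its bound is $o(R^2n^{-2\alpha/(2\alpha+1)})$, which contradicts \cite[Theorem 2]{xzc} as stated. The argument there takes $\theta_0=\vv e_1$ and a perturbation $\vv D$ whose first row and column begin with $k$ entries equal to $a$. It evaluates $\theta_0^\top\vv D\theta_0$ as $(2k-1)a$, whereas the value is $a$.
\end{remark}

\section{Conclusions and Future Directions}

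Shearing an isotropic input moves the robust coefficient by an explicit amount, and the shear is as hard to estimate as a Gaussian mean. These two facts give the $pR^2/n$ term of the minimax bound, and also its sparse and semi-supervised versions.

Two questions remain for the sparse model. One is whether the logarithm in Proposition \ref{prop:counter} can be removed. The other is whether the rate of Theorem \ref{thm:sparse} is attained for general $(c_1,c_2,M)$ and noisy labels, preferably by an efficient algorithm.

\appendix

\section{Proofs in Section \ref{sec:risk}}\label{app:risk}

\begin{proof}[Proof of Proposition \ref{prop:shear}]
(1) Write $\theta=a\vv e+\vv b$ with $\vv b\perp\vv e$, and set
\[
\vv u=(r-a-\vv g^\top\vv b)\vv e+\vv b,\qquad \vv w=2\vv e+\vv g .
\]
Since $(\vv I_p+\vv e\vv g^\top)(\theta_0-\theta)=(r-a-\vv g^\top\vv b)\vv e-\vv b$, we have $\|\theta-\theta_0\|_{\Sigma_{\vv g}}=\delta\|\vv u\|$. Also $\vv w^\top(\vv u+\theta)=2r$, so $\|\vv u\|+\|\theta\|\ge2r/\|\vv w\|$. Hence
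\[
\frac{R_0(\theta,\delta)}{\delta^2}
=\frac{1+c_0}{2}\big(\|\vv u\|+\|\theta\|\big)^2+\frac{1-c_0}{2}\big(\|\vv u\|-\|\theta\|\big)^2
\ \ge\ \frac{1+c_0}{2}\left(\frac{2r}{\|\vv w\|}\right)^2 .
\]
At $\theta=r\vv w/\|\vv w\|^2$ we have $2a+\vv g^\top\vv b=\vv w^\top\theta=r$. Thus $\vv u=\theta$, and equality holds.

(2) The singular values of $\vv I_p+\vv g\vv e^\top$ lie in $[1-\|\vv g\|,1+\|\vv g\|]$. The claim follows from the definition of $\eta$.

(3) Write $\x/\delta=\vv z+\xi\vv g$, where $\vv z\sim N(\vv 0,\vv I_p)$ and $\xi=\vv e^\top\vv z=\vv e^\top\x/\delta$. Given $\xi$, the projection of $\x/\delta$ onto $\vv e^\perp$ is a standard Gaussian on that subspace, shifted by $\xi\vv g$. Each of the $N$ inputs therefore contributes $\E\xi^2\|\vv g-\vv g'\|^2/2=\|\vv g-\vv g'\|^2/2$ to the divergence. The labels contribute nothing, because the law of $y$ given $\x$ does not involve $\vv g$.
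\end{proof}

\section{Proofs in Section \ref{sec:lower}}\label{app:lower}

\subsection{Theorem \ref{thm:dense}}\label{app:dense}

We include the usual proof of the form of Assouad's lemma that we need.

\begin{lemma}[Assouad]\label{lem:assouad}
Let $P_\omega$ be laws and $\vv t_\omega\in\mathbb R^p$ targets, indexed by $\omega\in\{\pm1\}^d$, and let $i_1,\dots,i_d$ be distinct coordinates. Suppose that whenever $\omega'$ is obtained from $\omega$ by changing $\omega_j$ from $+1$ to $-1$,
\[
\KL(P_\omega\|P_{\omega'})\le1/2\qquad\text{and}\qquad|(\vv t_\omega-\vv t_{\omega'})_{i_j}|\ge h .
\]
Then every estimator satisfies $\max_\omega\E_\omega\|\widehat\theta-\vv t_\omega\|^2\ge dh^2/8$.
\end{lemma}

\begin{proof}
For such a pair, $(\widehat\theta-\vv t_\omega)_{i_j}^2+(\widehat\theta-\vv t_{\omega'})_{i_j}^2\ge h^2/2$ pointwise. Pinsker's inequality gives $\int dP_\omega\wedge dP_{\omega'}\ge1-\sqrt{\KL(P_\omega\|P_{\omega'})/2}\ge1/2$. So the two mean squared errors in coordinate $i_j$ add up to at least $h^2/4$. Average over $\omega$ and sum over $j$.
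\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dense}]
\emph{The covariance term.} Fix $\theta_0=R\vv e_1$ and $\tau=\eta/(2\sqrt{N\vee p})$. For $p\ge2$, take $\Sigma=\Sigma_{\vv g}$ with $\vv g=\tau(0,\omega)$ and $\omega\in\{\pm1\}^{p-1}$. These covariances are admissible, since $\|\vv g\|\le\eta$. By Proposition \ref{prop:shear}, changing one sign has divergence $2N\tau^2\le1/2$, and moves the corresponding coordinate of $\theta^*$ by $2R\tau/(4+\|\vv g\|^2)\ge2R\tau/5$. Lemma \ref{lem:assouad} bounds the risk below by
\[
\frac{(p-1)R^2\tau^2}{50}\ \ge\ \frac{\eta^2R^2}{400}\left(\frac pN\wedge1\right).
\]

For $p=1$, take instead $\Sigma=\delta^2\kappa^2$ with $\kappa\in\{\sqrt{1+\tau},1\}$. Both values are admissible, and the divergence is $N(\tau-\log(1+\tau))/2\le N\tau^2/4\le1/2$. The minimizer lies in $[0,R]$, where $R_0/\delta^2=\kappa^2(R-\theta)^2+2c_0\kappa(R-\theta)\theta+\theta^2$. Since $1\le\kappa\le\sqrt{3/2}<1/c_0$, the vertex of this quadratic is in $[0,R]$, and
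\[
\theta^*=\frac R2\left(1+\frac{\kappa^2-1}{\kappa^2-2c_0\kappa+1}\right).
\]
The denominator is in $(0,1]$, so the two targets differ by at least $R\tau/2$. Lemma \ref{lem:assouad} gives the bound $R^2\tau^2/32=\eta^2R^2/(128N)$.

\emph{The noise term.} Assume $\sigma>0$ and fix $\Sigma=\delta^2\vv I_p$, so that $\theta^*=\theta_0/2$. Conditioning on the inputs shows that the divergence between two coefficients $\theta_0,\theta_0'$ is
\begin{equation}\label{eqn:kl}
n\delta^2\|\theta_0-\theta_0'\|^2/(2\sigma^2).
\end{equation}
Take $\theta_0=\frac34R\vv e_1+\rho\omega$ with $\omega\in\{\pm1\}^p$ and $\rho^2=\frac{\sigma^2}{4\delta^2n}\wedge\frac{R^2}{16p}$, so that $R/2\le\|\theta_0\|\le R$. Changing one sign has divergence at most $1/2$ and moves that coordinate of $\theta^*$ by $\rho$. Lemma \ref{lem:assouad} gives the bound $p\rho^2/8\ge\frac1{128}\big(\frac{p\sigma^2}{\delta^2n}\wedge R^2\big)$.
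\end{proof}

\subsection{Theorem \ref{thm:sparse}}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
\emph{The covariance term.} Let $k=\lfloor K\wedge(p/2)\rfloor$ and $m=s\wedge k$. Then $k\ge K/4$ and $k^{\alpha+1}\le\sqrt{mN}$. Put $\gamma=(\eta/2)\wedge(2^{-\alpha-1}M/\delta^2)$ and $\tau=\gamma/\sqrt N$. Apply Proposition \ref{prop:shear} with
\[
\vv e=\frac1{\sqrt m}\sum_{i=1}^m\vv e_i,\qquad\theta_0=R\vv e,\qquad \vv g=\tau\sum_{j=1}^k\omega_j\vv e_{k+j},\qquad\omega\in\{\pm1\}^k .
\]
Here $\|\theta_0\|_0\le s$ and $\|\vv g\|\le\eta$. The matrix $\Sigma_{\vv g}/\delta^2-\vv I_p=\vv g\vv e^\top+\vv e\vv g^\top+\vv g\vv g^\top$ vanishes outside its leading $2k\times2k$ block. Its entries are at most $\tau/\sqrt m$ in absolute value, because the three summands have disjoint supports and $\tau\sqrt m\le1$. So the tail sums defining $\mathcal F_\alpha$ vanish for $\ell\ge2k$, and for $\ell<2k$ they are at most
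\[
2k\delta^2\tau/\sqrt m\le2\delta^2\gamma k^{-\alpha}\le M(2k)^{-\alpha}\le M\ell^{-\alpha}.
\]
Thus $\Sigma_{\vv g}\in\mathcal F_\alpha$. As in the dense case, Lemma \ref{lem:assouad} gives the bound $kR^2\tau^2/50\ge\gamma^2R^2K/(200N)$.

\emph{The noise term.} Assume $\sigma>0$ and fix $\Sigma=\delta^2\vv I_p$. Then $\theta^*=\theta_0/2$, and what remains is the standard argument for sparse regression. If $p<4s$, take $\theta_0=\rho(\omega,\vv 0)$ with $\omega\in\{\pm1\}^s$ and $\rho^2=\frac{\sigma^2}{4\delta^2n}\wedge\frac{R^2}{s}$. Lemma \ref{lem:assouad} gives $s\rho^2/8$, which suffices because $1+\log(p/s)\le3$.

Otherwise let $q=\lfloor p/s\rfloor\ge4$ and $\rho^2=\frac{\sigma^2\log q}{4\delta^2n}\wedge\frac{R^2}{s}$. Take $s$ disjoint blocks of $q$ coordinates. Let $\theta_0$ equal $\rho$ at one uniformly random position in each block, independently, and zero elsewhere. Fano's inequality \cite{tsybakov} states that a test among $q$ equally likely laws, with pairwise divergences at most $\beta$, errs with probability at least $1-(\beta+\log2)/\log q$.

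Fix one block and condition on the others. By (\ref{eqn:kl}) we may take $\beta=(\log q)/4$, so every test errs with probability at least $1/4$. Within the block, the $q$ targets are $\rho/\sqrt2$ apart. Testing by the target nearest to $\widehat\theta$ shows that the mean squared error on the block is at least $\frac14\cdot\frac{\rho^2}{8}$. Sum over the $s$ blocks and use $1+\log(p/s)\le2\log q$.
\end{proof}

\subsection{Proposition \ref{prop:counter}}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Since $\sigma=0$ and $n\ge p$, the data determine $\theta_0$ almost surely. We may assume $\theta_0\ne\vv 0$. Let $k=\lceil(sn)^{1/(2\alpha+2)}\rceil\ge s$. For a matrix $\vv H$, let $\|\vv H\|_{(k)}$ be the largest spectral norm of a submatrix with at most $k$ rows and $k$ columns. Let $\vv S=n^{-1}\sum_i\x_i\x_i^\top$, and let $\widetilde\Sigma$ be a measurable minimizer of $\|\widetilde\Sigma-\vv S\|_{(k)}$ over the compact set $\mathcal F_\alpha$. Following the two-stage scheme of \cite{xzc}, let $\widehat\theta$ be the robust coefficient of $(\theta_0,\widetilde\Sigma)$. Write $\Delta=\widetilde\Sigma-\Sigma$. Constants $C$ depend only on $\alpha$.

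\emph{Step 1: the optimality condition.} Let $A=\|\theta_0-\theta^*\|_\Sigma$ and $B=\|\theta^*\|$. Comparing with $\theta=\vv 0$ gives $A\vee\delta B\le CR$. By the subdifferential chain rule, there are $\vv u,\vv v$ with $\|\vv u\|\le1$, $\|\vv v\|_\Sigma\le1$ and
\begin{equation}\label{eqn:kkt}
\theta^*=B\vv u,\qquad\theta_0-\theta^*=A\vv v,\qquad(A+c_0\delta B)\Sigma\vv v=\delta(\delta B+c_0A)\vv u .
\end{equation}
Hence $\theta_0=(a\vv I_p+b\Sigma)\vv v$ for some $a,b\ge0$, and in particular $a+b>0$ and $\vv v\ne\vv 0$. Every column of $\Sigma-\vv I_p$ has $\ell_1$ norm at most $3(0.1)+M=1/2$. Therefore
\[
\tfrac12(a+b)\|\vv v\|_1\le\|\theta_0\|_1\le\sqrt s\,\|\theta_0\|\le1.1\sqrt s\,(a+b)\|\vv v\|,
\]
and so $\|\vv v\|_1\le3\sqrt s$.

\emph{Step 2: stability.} Let $\nu=\|\vv v\|_{\widetilde\Sigma}/\|\vv v\|_\Sigma\in[1/2,2]$. Then $|\nu-1|\le|\nu^2-1|\le C\|\Delta\vv v\|/\|\vv v\|$. Under $\widetilde\Sigma$, the roles of $A$ and $\vv v$ are played by $\nu A$ and $\vv v/\nu$. So half the risk under $\widetilde\Sigma$ has, at $\theta^*$, the subgradient
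\begin{align*}
\zeta&=\delta(\delta B+c_0\nu A)\vv u-(A+c_0\delta B/\nu)\widetilde\Sigma\vv v\\
&=c_0\delta(\nu-1)A\vv u-(A+c_0\delta B/\nu)\Delta\vv v+c_0\delta B(1-1/\nu)\Sigma\vv v,
\end{align*}
where the second line uses (\ref{eqn:kkt}). Since $A=A\|\vv v\|_\Sigma\le CR\|\vv v\|$, we get $\|\zeta\|\le C(1+\delta)R\|\Delta\vv v\|$. By (\ref{eqn:risk}), half the risk is strongly convex with modulus $(1-c_0)(0.9+\delta^2)$. Consequently
\begin{equation}\label{eqn:stable}
\|\widehat\theta-\theta^*\|\le CR\|\Delta\vv v\| .
\end{equation}

\emph{Step 3: bounding $\Delta\vv v$.} Put $\varepsilon=\|\Delta\|_{(k)}\le2\|\vv S-\Sigma\|_{(k)}$. Split the coordinates into consecutive blocks of length $k$, the last possibly shorter. Write $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ is the block tridiagonal part. Then $\|\Delta_1\|\le3\varepsilon$, so $\|\Delta_2\|_{(k)}\le4\varepsilon$. Every column of $\Delta_2$ has $\ell_1$ norm at most $2Mk^{-\alpha}$.

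We use a standard device from \cite{crt}. Split a vector $\vv z$ into pieces $\vv z^{(1)},\vv z^{(2)},\dots$ of $k$ entries each, in decreasing order of magnitude. Then $\|\vv z^{(j+1)}\|\le\|\vv z^{(j)}\|_1/\sqrt k$, so $\sum_{j\ge2}\|\vv z^{(j)}\|\le\|\vv z\|_1/\sqrt k$. Applied to $\vv v$, this gives $\sum_j\|\vv v^{(j)}\|\le C$. Applied to $\vv z=\Delta_2\vv v$, it gives
\[
\|\Delta_2\vv v\|\le\|\vv z^{(1)}\|+\frac{\|\vv z\|_1}{\sqrt k}
\le4\varepsilon\sum_j\|\vv v^{(j)}\|+6M\sqrt s\,k^{-\alpha-1/2}.
\]
As $sk^{-2\alpha-1}\le k/n$, it follows that $\|\Delta\vv v\|^2\le C(\varepsilon^2+k/n)$.

Finally, a fixed $d\times d$ principal submatrix of $\vv S-\Sigma$ has norm at most $C(\sqrt{(d+t)/n}+(d+t)/n)$ with probability at least $1-2\exp(-t)$, for every $t\ge0$ \cite[Theorem 4.6.1]{vershynin}. Take a union bound over the at most $n^{2k}$ principal submatrices with $d=2k\wedge p$, and integrate the tail. Since $k\log n\le Cn$, this gives $\E\varepsilon^2\le Ck(\log n)/n$. Together with (\ref{eqn:stable}), this proves the claim.
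\end{proof}

\end{document}
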